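\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Extragradient algorithms with optimal rates for equilibrium problems
and symmetric generalized hybrid mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dinh and Kim gave extragradient algorithms that converge strongly to the nearest common solution of a pseudomonotone equilibrium problem and a fixed point problem for a symmetric generalized hybrid mapping $T$. We obtain the same conclusion, under their assumptions, together with optimal rates. Although $T$ may be discontinuous, its fixed point residual can be reduced to $O(1/N)$ with $N$ evaluations, as for a nonexpansive mapping. Under a Lipschitz-type condition, for any prescribed $a\in(0,1/2]$, the equilibrium residual and the fixed point residual of our method are simultaneously $o(N^{-a})$ and $o(N^{-(1-a)})$. Without that condition, a linesearch version converges strongly with fixed point residual $o(1/N)$. Matching lower bounds show that no deterministic method improves the trade-off between the two exponents, and that the acceleration is impossible if $T$ is only quasi-nonexpansive with $I-T$ demiclosed at $0$.
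\end{abstract}

\section{Introduction}

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\HH$, and $\to$, $\rightharpoonup$ stand for strong and weak convergence. Given $f:C\times C\to\mathbb R$ with $f(x,x)=0$, the equilibrium problem \cite{BO} asks for $x^*\in C$ with
\[
f(x^*,y)\ge 0\quad\text{for all } y\in C .
\]
Its solution set is written $\Sol(C,f)$. A mapping $T:C\to C$ is $(\alpha,\beta,\gamma,\delta)$-symmetric generalized hybrid \cite{TWY} if, for all $x,y\in C$,
\begin{equation}\label{sgh}
\alpha\|Tx-Ty\|^2+\beta\big(\|x-Ty\|^2+\|y-Tx\|^2\big)+\gamma\|x-y\|^2
+\delta\big(\|x-Tx\|^2+\|y-Ty\|^2\big)\le 0 .
\end{equation}
The parameters $(1,0,-1,0)$ give the nonexpansive mappings, and $(2,-1,0,0)$ give the nonspreading mappings \cite{KoT}. The latter can be discontinuous: take $C=[0,3]$, $Tx=0$ for $x\le2$ and $Tx=1$ for $x>2$. We seek the point of
\[
S=\Sol(C,f)\cap\Fix(T)
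\]
nearest to a given $x^g\in C$, and we put $R=\dist(x^g,S)$.

For monotone $f$, Moradlou and Alizadeh \cite{MA} solved this problem by combining resolvents of $f$ with the hybrid projection method \cite{BC,NT}. Dinh and Kim \cite{DK} replaced the resolvent by an extragradient step \cite{TDN}. They proved strong convergence to $P_S(x^g)$ for pseudomonotone, jointly weakly continuous $f$, either under a Lipschitz-type condition \cite[Theorem 1]{DK} or with a linesearch \cite[Theorem 2]{DK}. They gave no rate. Their proofs use \eqref{sgh} only through two consequences: $T$ is quasi-nonexpansive, and $I-T$ is demiclosed at $0$.

Later work has varied the iteration and relaxed the hypotheses. Weakly convergent schemes for the same problem are given in \cite{DHK}, and general quasi-nonexpansive mappings are treated in \cite{Hieu}. For the equilibrium problem alone, generalized monotonicity is dropped in \cite{DHF,DTTC}, and \cite{DTTC} also dispenses with joint weak continuity. The hybrid projection step naturally yields best-iterate estimates of order $N^{-1/2}$; see \cite{DM} for a recent instance.

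Faster rates are known for a single \emph{nonexpansive} mapping. Halpern's iteration has residual $O(1/N)$ \cite{Lie,SS}, which is optimal \cite{PR}. Yoon, Kim, Suh and Ryu \cite{YKSR} found a second optimal scheme, Dual-OHM. These analyses use nonexpansiveness, and we know of no $O(1/N)$ bound for the class \eqref{sgh}, or even for nonspreading mappings.

In this paper we use the full inequality \eqref{sgh} to accelerate both algorithms of \cite{DK}. Fix $\rho>0$ and measure accuracy by
\[
r_T(x)=\|x-Tx\|,\qquad
r_f(x)=\Big\|x-\arg\min\big\{\rho f(x,y)+\tfrac12\|y-x\|^2: y\in C\big\}\Big\| .
\]
Both residuals vanish exactly when $x\in S$. Let $N$ count the evaluations of $T$. We prove the following.
\begin{itemize}
\item[(i)] Under the hypotheses of \cite[Theorem 1]{DK}, and for every $a\in(0,1/2]$, Algorithm 1 yields points that converge strongly to $P_S(x^g)$ with $r_f=o(N^{-a})$ and $r_T=o(N^{-(1-a)})$. Accuracies $r_f\le\varepsilon_f$ and $r_T\le\varepsilon_T$, where $\varepsilon_T\le\varepsilon_f\le R$, are reached with
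\begin{equation}\label{cx}
O\Big(\frac{R^2}{\varepsilon_f^2}\Big)\ \text{strongly convex programs and }\
O\Big(\frac{R^2}{\varepsilon_f\,\varepsilon_T}\Big)\ \text{evaluations of } T .
\end{equation}
\item[(ii)] Under the hypotheses of \cite[Theorem 2]{DK}, Algorithm 2 converges strongly to $P_S(x^g)$ with $r_T=o(1/N)$.
\item[(iii)] Both counts in \eqref{cx} are of optimal order for deterministic methods. If $T$ has only the two properties used in \cite{DK}, then order $R^2/\varepsilon_T^2$ evaluations are necessary.
\end{itemize}
The algorithms do not need to know $\alpha,\beta,\gamma,\delta$ or $R$. Their inner recursion is Dual-OHM, written with two sequences. What is new is its analysis: we cut the recursion off before its horizon and average \eqref{sgh} over all pairs of iterates. Averaging a hybrid inequality along an orbit is familiar from nonlinear ergodic theorems \cite{AIKT}.

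Section 2 collects the assumptions and auxiliary results. Section 3 treats the Lipschitz-type case, and Section 4 the linesearch. Section 5 contains the lower bounds.

\section{Preliminaries}

We shall use the following assumptions.
\begin{itemize}
\item[$(A_1)$] $f(\cdot,y)$ is sequentially weakly upper semicontinuous for every $y\in C$.
\item[$(A_1')$] $f(x^k,y^k)\to f(x,y)$ whenever $x^k\rightharpoonup x$ and $y^k\rightharpoonup y$ in $C$.
\item[$(A_2)$] $f(x,\cdot)$ is convex and lower semicontinuous for every $x\in C$.
\item[$(A_3)$] $f(x,x^*)\le0$ for all $x\in C$ and $x^*\in\Sol(C,f)$.
\item[$(A_4)$] There are $L_1,L_2>0$ such that, for all $x,y,z\in C$,
\[ f(x,y)+f(y,z)\ge f(x,z)-L_1\|x-y\|^2-L_2\|y-z\|^2. \]
\item[$(A_5)$] $T:C\to C$ satisfies \eqref{sgh} with $\alpha+2\beta+\gamma\ge0$, $\alpha+\beta>0$ and $\delta\ge0$.
\end{itemize}
Theorem 1 of \cite{DK} assumes $(A_1')$, $(A_2)$--$(A_5)$, $S\neq\emptyset$ and subdifferentiability of $f(x,\cdot)$. Theorem 2 there omits $(A_4)$ but requires $(A_1')$ on an open set containing $C$. Clearly $(A_1')$ implies $(A_1)$.

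Under $(A_2)$, for $w,u\in C$ the function $\rho f(w,\cdot)+\frac12\|\cdot-u\|^2$ has a unique minimizer $z$ on $C$, and
\begin{equation}\label{prox}
\rho\,[f(w,y)-f(w,z)]\ge\ip{u-z}{y-z}\quad\text{for all } y\in C .
\end{equation}

The first lemma rewrites \eqref{sgh} in the form of a $\lambda$-hybrid inequality \cite{AIKT}. Its last assertion is well known.

\begin{lemma}\label{L1}
Assume $(A_5)$. Put $A=I-T$ and $\kappa=\max\{1,\alpha/(\alpha+\beta)\}$. Then
\begin{equation}\label{H}
2\ip{x-y}{Ax-Ay}\ge\|Ax\|^2+\|Ay\|^2-2\kappa\ip{Ax}{Ay}\quad\text{for all } x,y\in C .
\end{equation}
Consequently $\|Tx-\xi\|\le\|x-\xi\|$ for $\xi\in\Fix(T)$, and $x^k\rightharpoonup x$, $Ax^k\to0$ imply $Ax=0$.
\end{lemma}

\begin{proof}
Expanding the squares turns \eqref{sgh} into
\[
2(\alpha+\beta)\ip{x-y}{Ax-Ay}\ge(\alpha+2\beta+\gamma)\|x-y\|^2
+(\alpha+\beta+\delta)\big(\|Ax\|^2+\|Ay\|^2\big)-2\alpha\ip{Ax}{Ay}.
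\]
This gives \eqref{H} with $\alpha/(\alpha+\beta)$ in place of $\kappa$. If that number is less than $1$, the choice $x=y$ shows that $A=0$, and \eqref{H} is trivial. For the last assertion, take $y=\xi$ in \eqref{H}, and then take $y=x^k$ and let $k\to\infty$.
\end{proof}

\begin{lemma}\label{L2}
Under $(A_1)$--$(A_3)$ and $(A_5)$, the set $S$ is closed and convex.
\end{lemma}

\begin{proof}
We have $\Fix(T)=\{\xi\in C:\|Tx-\xi\|\le\|x-\xi\|\ \forall x\in C\}$, which is closed and convex. The set $S_d=\{\xi\in C:f(x,\xi)\le0\ \forall x\in C\}$ is closed and convex by $(A_2)$, and it contains $\Sol(C,f)$ by $(A_3)$. Conversely, let $\xi\in S_d$, $y\in C$ and $x_t=\xi+t(y-\xi)$ with $0<t<1$. Then $0\le(1-t)f(x_t,\xi)+tf(x_t,y)\le tf(x_t,y)$, so $f(\xi,y)\ge0$ by $(A_1)$. Hence $S_d=\Sol(C,f)$.
\end{proof}

The next lemma is purely algebraic. Let $n\ge1$ be an integer, let $M\ge n+1$ be real, and let $x,s^0,\dots,s^{n-1}\in\HH$ be arbitrary. Put $p^0=q^0=x$ and
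\begin{equation}\label{rec}
p^{i+1}=s^i+\frac{q^i-s^i}{M-i},\qquad q^{i+1}=q^i+\frac{s^i-q^i}{M-i}\qquad(0\le i<n).
\end{equation}
Eliminating $q^i$ gives $p^{i+1}=p^i+\frac{M-i-1}{M-i}(s^i-s^{i-1})$ with $s^{-1}=x$, which is the recursion of \cite{YKSR}. Define
\[
v^i=\tfrac12(p^i+q^i),\qquad a^i=\tfrac12(p^i-s^i),\qquad \omega_i=\frac1{(M-i)(M-i-1)} .
\]

\begin{lemma}\label{L3}
Let $1\le m\le n$ and $\ell=M-m$. Let $\bar p$, $\bar a$ and $\sigma$ be the averages of $p^i$, $a^i$ and $\|a^i\|^2$ over $0\le i<m$, with weights $\hat\omega_i=\omega_i/\sum_{j<m}\omega_j$. Then
\begin{gather}
\sum_{i<m}\hat\omega_i\ip{p^i-v^m}{a^i}=\sigma,\label{I1}\\
v^m-\bar p=\frac{\ell}{m}(x-v^m)-(\ell+1)\bar a,\label{I2}\\
\|\bar a\|\le\frac{2M}{m(\ell+1)}\max_{i\le m}\|v^i-x\| .\label{I3}
\end{gather}
\end{lemma}

\begin{proof}
Put $d^i=v^i-p^i=\frac12(q^i-p^i)$. Adding and subtracting the two relations in \eqref{rec} gives
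\[
v^{i+1}=v^i-a^i,\qquad d^{i+1}=\frac{M-i-2}{M-i}(d^i+a^i).
\]
Thus $\omega_{i+1}d^{i+1}=\omega_i(d^i+a^i)$ for $i\le n-2$. Since $d^0=0$, we get $\omega_id^i=\sum_{j<i}\omega_ja^j$. As $p^i-v^m=\sum_{j=i}^{m-1}a^j-d^i$, it follows that
\begin{equation}\label{key}
\omega_i(p^i-v^m)=\omega_i\sum_{j=i}^{m-1}a^j-\sum_{j<i}\omega_ja^j\qquad(i<m).
\end{equation}
Take the inner product with $a^i$ and sum over $i<m$. All terms $\ip{a^i}{a^j}$ with $i\ne j$ cancel, which proves \eqref{I1}.

Next, by telescoping,
\[
\sum_{i\le j}\omega_i=(M-j)\omega_j-\frac1M,\qquad W:=\sum_{i<m}\omega_i=\frac1\ell-\frac1M=\frac{m}{\ell M}.
\]
In the sum of \eqref{key} over $i<m$, the coefficient of $a^j$ is therefore
\[
\sum_{i\le j}\omega_i-(m-1-j)\omega_j=(\ell+1)\omega_j-\frac1M .
\]
Since $\sum_{j<m}a^j=x-v^m$, division by $-W$ gives \eqref{I2}.

Finally, the $\omega_i$ increase and $v^0=x$, so summation by parts gives
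\[
\Big\|\sum_{i<m}\omega_ia^i\Big\|
=\Big\|\sum_{i=1}^{m-1}(\omega_i-\omega_{i-1})(v^i-x)-\omega_{m-1}(v^m-x)\Big\|
\le2\omega_{m-1}\max_{i\le m}\|v^i-x\| .
\]
As $\omega_{m-1}=1/(\ell(\ell+1))$, division by $W$ gives \eqref{I3}.
\end{proof}

\section{An accelerated extragradient algorithm}

The fixed point step is carried out by the following procedure, which evaluates $T$ exactly $n$ times.

\medskip\noindent{\bf Procedure} $\mathcal P(x,n)$, for $x\in C$ and $n\ge1$.
Run \eqref{rec} with $M=n+1$ and $s^i=\frac12(p^i+Tp^i)$. Return $(u,t)$, where
\begin{itemize}
\item $u$ has the smallest residual $r_T$ among $p^0,\dots,p^{n-1}$;
\item $t$ is farthest from $x$ among $p^0,\dots,p^{n-1},v^1,\dots,v^n$.
\end{itemize}

\noindent{\bf Algorithm 1}
\begin{itemize}
\item[]{\bf Initialization.} Set $x^0=x^g$. Choose positive integers $n_0,n_1,\dots$, and choose $\rho>0$ with $\nu:=1-2\rho\max\{L_1,L_2\}>0$.
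\item[]{\bf Iteration $k$} $(k=0,1,2,\dots)$.
\begin{itemize}
\item[]{\it Step 1.} Compute $(u^k,t^k)=\mathcal P(x^k,n_k)$.
\item[]{\it Step 2.} Compute
\begin{align*}
y^k&=\arg\min\{\rho f(u^k,y)+\tfrac12\|y-u^k\|^2:y\in C\},\\
z^k&=\arg\min\{\rho f(y^k,y)+\tfrac12\|y-u^k\|^2:y\in C\},
\end{align*}
and set $C_k=\{x\in\HH:\rho f(y^k,z^k)+\ip{u^k-z^k}{x-z^k}\le0\}$.
\item[]{\it Step 3.} Set
\[
D_k=\{x\in\HH:\|x-t^k\|\le\|x-x^k\|\},\qquad Q_k=\{x\in\HH:\ip{x-x^k}{x^g-x^k}\le0\},
\]
and let $x^{k+1}$ be the projection of $x^g$ onto $C\cap C_k\cap D_k\cap Q_k$.
\end{itemize}
\end{itemize}

We write $\Delta_k=\|x^{k+1}-x^k\|$ and $N_K=n_0+\dots+n_{K-1}$. Note that $r_f(u^k)=\|u^k-y^k\|$. The main estimate of the paper is the following.

\begin{lemma}\label{L4}
Assume $(A_5)$ and let $(u,t)=\mathcal P(x,n)$. Then $u,t\in C$, $\|u-x\|\le\|t-x\|$, and $\|t-\xi\|\le\|x-\xi\|$ for every $\xi\in\Fix(T)$. Moreover,
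\begin{equation}\label{fast}
\|u-Tu\|\le\frac{46\sqrt\kappa}{n+1}\,\|t-x\| .
\end{equation}
In particular, $\|u-Tu\|\le92\sqrt\kappa\,\dist(x,\Fix(T))/(n+1)$.
\end{lemma}

\begin{proof}
The procedure only forms convex combinations and applies $T$. Hence all its points lie in $C$ and, by Lemma~\ref{L1}, in the closed ball with centre $\xi$ and radius $\|x-\xi\|$. The inequality $\|u-x\|\le\|t-x\|$ holds by the choice of $t$. Since $\|t-x\|\le2\|x-\xi\|$, it remains only to prove \eqref{fast}.

Put $D=\|t-x\|$, so that $\|v^i-x\|\le D$ for all $i\le n$. Here $a^i=\frac14Ap^i$, and \eqref{H} reads
\[
\ip{p^i-p^j}{a^i-a^j}\ge2\|a^i\|^2+2\|a^j\|^2-4\kappa\ip{a^i}{a^j}.
\]
Let $1\le m\le n$ and use the notation of Lemma~\ref{L3}. Multiplying by $\frac12\hat\omega_i\hat\omega_j$ and summing over $i,j<m$, we obtain
\[
\sum_{i<m}\hat\omega_i\ip{p^i-\bar p}{a^i}\ge2\sigma-2\kappa\|\bar a\|^2 .
\]
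By \eqref{I1} the left side equals $\sigma+\ip{v^m-\bar p}{\bar a}$. Inserting \eqref{I2} gives
\begin{equation}\label{star}
\sigma\le\frac\ell m\,D\,\|\bar a\|-(\ell+1-2\kappa)\|\bar a\|^2 .
\end{equation}
The index $m$ does not occur in the procedure, so we may let it depend on $\kappa$. Take
\[
\ell=\min\{\lceil4\kappa\rceil,\lfloor M/2\rfloor\},\qquad m=M-\ell .
\]
Then $M/2\le m\le n$.

{\it Case 1: $\ell=\lceil4\kappa\rceil$.} Then $\ell+1-2\kappa\ge\ell/2$ and $\ell\le5\kappa$. Maximizing the right side of \eqref{star} over $\|\bar a\|$, we get
\[
\sigma\le\frac{\ell D^2}{2m^2}\le\frac{10\kappa D^2}{M^2}.
\]

{\it Case 2: $\ell=\lfloor M/2\rfloor<\lceil4\kappa\rceil$.} Then $\ell<4\kappa$ and $\ell+1\ge M/2$, so $\|\bar a\|\le8D/M$ by \eqref{I3}. Hence \eqref{star} gives
\[
\sigma\le\frac{\ell^2D^2}{4m^2(\ell+1)}+2\kappa\|\bar a\|^2\le\frac{(4+128)\kappa D^2}{M^2}.
\]

In both cases $\|Au\|\le4\min_{i<m}\|a^i\|\le4\sqrt\sigma\le46\sqrt\kappa\,D/M$.
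\end{proof}

\begin{remark}
If $\kappa$ is known, there is a version that needs no selection of a best point. Run \eqref{rec} with $s^i=Tp^i$ and $M=n+2\kappa-1$. Then
\[
\|v^n-Tv^n\|\le\frac{2(2\kappa-1)}{n+2\kappa-1}\dist(x,\Fix(T)).
\]
Indeed, put $g=\frac12Av^n$. Now $a^i=\frac12Ap^i$, so \eqref{H} gives
\[
\ip{p^i-v^n}{a^i-g}\ge\|a^i\|^2+\|g\|^2-2\kappa\ip{a^i}{g}.
\]
Average over $i$ and apply \eqref{I1} and \eqref{I2} with $m=n$ and $\ell=2\kappa-1$. The result is $\frac n\ell\|g\|^2\le\ip{x-v^n}{g}$. For $\xi\in\Fix(T)$, \eqref{H} also gives $\|g\|^2\le\ip{v^n-\xi}{g}$. Adding the two inequalities proves the bound. For $\kappa=1$ it is the known optimal bound for nonexpansive mappings \cite{Lie,PR,YKSR}.
\end{remark}

The next lemma combines Lemma~\ref{L4} with the usual analysis of the hybrid projection step \cite{BC,NT}. It serves for both algorithms.

\begin{lemma}\label{L5}
Assume $(A_1)$--$(A_3)$, $(A_5)$ and $S\ne\emptyset$. Perform Steps 1 and 3 of Algorithm 1 with any closed convex sets $C_k\supset S$. Then the iterates are well defined, $\sum_k\Delta_k^2\le R^2$, and
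\begin{equation}\label{out}
\|u^k-x^k\|\le2\Delta_k,\qquad\|x^{k+1}-u^k\|\le3\Delta_k,\qquad
r_T(u^k)\le\frac{92\sqrt\kappa}{n_k+1}\Delta_k .
\end{equation}
If every weak cluster point of $\{u^k\}$ lies in $\Sol(C,f)$, then $x^k\to P_S(x^g)$ and $u^k\to P_S(x^g)$.
\end{lemma}

\begin{proof}
Lemma~\ref{L4} gives $S\subset D_k$, and $Q_0=\HH$. If $S\subset Q_k$, then $x^{k+1}$ is the projection of $x^g$ onto a closed convex set containing $S$. Hence $S\subset Q_{k+1}$ and $\|x^{k+1}-x^g\|\le R$. By induction this holds for all $k$.

From $x^{k+1}\in Q_k$ we get $\Delta_k^2\le\|x^{k+1}-x^g\|^2-\|x^k-x^g\|^2$, so $\sum_k\Delta_k^2\le R^2$. From $x^{k+1}\in D_k$ we get $\|t^k-x^k\|\le2\Delta_k$, and \eqref{out} follows from Lemma~\ref{L4}.

Thus $\{x^k\}$ and $\{u^k\}$ are bounded and have the same weak cluster points, which lie in $\Fix(T)$ by Lemma~\ref{L1}. If they also lie in $\Sol(C,f)$, they are points of $S$ within distance $R$ of $x^g$. By Lemma~\ref{L2} they all equal $x^*=P_S(x^g)$. So $x^k\rightharpoonup x^*$ and $\|x^k-x^g\|\le\|x^*-x^g\|$, which forces $x^k\to x^*$. Then $u^k\to x^*$ by \eqref{out}.
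\end{proof}

\begin{theorem}\label{T1}
Assume $(A_1)$--$(A_5)$ and $S\neq\emptyset$. For every choice of $\{n_k\}$, the sequences $\{x^k\}$, $\{u^k\}$, $\{y^k\}$, $\{z^k\}$ of Algorithm 1 converge strongly to $P_S(x^g)$, and
\begin{equation}\label{main}
r_f(u^k)\le\frac{3}{\sqrt\nu}\,\Delta_k,\qquad
r_T(u^k)\le\frac{92\sqrt\kappa}{n_k+1}\,\Delta_k,\qquad
\sum_{k=0}^\infty\Delta_k^2\le R^2 .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{prox},
\begin{equation}\label{cut}
\rho f(y^k,y)\ge\rho f(y^k,z^k)+\ip{u^k-z^k}{y-z^k}\quad\text{for all } y\in C .
\end{equation}
With $(A_3)$ this shows that $S\subset C_k$, so Lemma~\ref{L5} applies.

Put $\sigma_k=2\rho f(y^k,z^k)+\|z^k-u^k\|^2$. Then $C_k=\{x:\|x-z^k\|^2+\sigma_k\le\|x-u^k\|^2\}$. Since $x^{k+1}\in C_k$, \eqref{out} gives $\sigma_k\le9\Delta_k^2$. On the other hand, \eqref{prox} yields
\[
2\rho[f(u^k,z^k)-f(u^k,y^k)]\ge\|u^k-y^k\|^2+\|y^k-z^k\|^2-\|z^k-u^k\|^2 ,
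\]
and $(A_4)$ yields
\[
f(y^k,z^k)\ge f(u^k,z^k)-f(u^k,y^k)-L_1\|u^k-y^k\|^2-L_2\|y^k-z^k\|^2 .
\]
Therefore
\begin{equation}\label{sig}
\nu\big(\|u^k-y^k\|^2+\|y^k-z^k\|^2\big)\le\sigma_k\le9\Delta_k^2 .
\end{equation}
Together with Lemma~\ref{L5}, this proves \eqref{main}.

By \eqref{sig}, $u^k-y^k\to0$, $u^k-z^k\to0$ and $\sigma_k\to0$, so $f(y^k,z^k)\to0$. Hence \eqref{cut} gives $\liminf_kf(y^k,y)\ge0$ for every $y\in C$. If $u^{k_i}\rightharpoonup\bar x$, then $y^{k_i}\rightharpoonup\bar x$, and $(A_1)$ gives $f(\bar x,y)\ge0$. Lemma~\ref{L5} and \eqref{sig} now yield the strong convergence of all four sequences.
\end{proof}

\begin{corollary}\label{C1}
Let the assumptions of Theorem~\ref{T1} hold.
\begin{itemize}
\item[(a)] Let $a\in(0,1/2]$, $\tau=\frac1{2a}-1$ and $n_k=\lceil(k+1)^\tau\rceil$. Let $\hat u^K=u^k$, where $k$ minimizes $\Delta_k$ over $\lfloor K/2\rfloor\le k<K$. Then $\hat u^K\to P_S(x^g)$ and
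\[
r_f(\hat u^K)\le c\,R_K\,N_K^{-a},\qquad r_T(\hat u^K)\le c\,R_K\,N_K^{-(1-a)},
\]
where $R_K\le R$, $R_K\to0$, and $c$ depends only on $a,\nu,\kappa$.
\item[(b)] Let $0<\varepsilon_T\le\varepsilon_f\le R$, $n_k=\lceil\varepsilon_f/\varepsilon_T\rceil$ and $c=1+\max\{9/\nu,\,92^2\kappa\}$. Some $u^k$ satisfies $r_f(u^k)\le\varepsilon_f$ and $r_T(u^k)\le\varepsilon_T$ within $cR^2/\varepsilon_f^2$ iterations, which use at most $2cR^2/(\varepsilon_f\varepsilon_T)$ evaluations of $T$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) The selected index tends to infinity, so $\hat u^K\to P_S(x^g)$. Put $R_K^2=\sum_{k\ge\lfloor K/2\rfloor}\Delta_k^2$. For the selected index, $\Delta_k^2\le2R_K^2/K$ and $n_k\ge(K/2)^\tau$. By \eqref{main}, the two residuals are at most constant multiples of $R_KK^{-1/2}$ and $R_KK^{-1/2-\tau}$. It remains to note that $N_K\le2K^{1+\tau}$, $a(1+\tau)=\frac12$ and $(1-a)(1+\tau)=\frac12+\tau$.

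(b) If $u^k$ fails one of the two tests, then \eqref{main} gives $(c-1)\Delta_k^2>\varepsilon_f^2$. This can happen at most $(c-1)R^2/\varepsilon_f^2$ times. Finally, $1\le R^2/\varepsilon_f^2$ and $n_k\le2\varepsilon_f/\varepsilon_T$.
\end{proof}

\section{An accelerated extragradient algorithm with linesearch}

We now drop $(A_4)$. The linesearch below is of the type used in \cite{DK,TDN}. In place of a subgradient step we project onto a sublevel set of $f$, so that $f$ need not be subdifferentiable or defined outside $C\times C$.

\medskip\noindent{\bf Algorithm 2}
\begin{itemize}
\item[]{\bf Initialization.} Set $x^0=x^g$. Choose $\rho>0$, $\eta,\mu\in(0,1)$ and positive integers $n_0,n_1,\dots$.
\item[]{\bf Iteration $k$} $(k=0,1,2,\dots)$.
\begin{itemize}
\item[]{\it Step 1.} Compute $(u^k,t^k)=\mathcal P(x^k,n_k)$ and
\[ y^k=\arg\min\{\rho f(u^k,y)+\tfrac12\|y-u^k\|^2:y\in C\}. \]
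\item[]{\it Step 2.} If $y^k=u^k$, put $z^k=u^k$. Otherwise let $\eta_k$ be the largest of $\eta,\eta^2,\dots$ for which $w^k=u^k+\eta_k(y^k-u^k)$ satisfies
\begin{equation}\label{arm}
f(w^k,u^k)-f(w^k,y^k)\ge\frac\mu\rho\|u^k-y^k\|^2,
\end{equation}
and let $z^k$ be the projection of $u^k$ onto $\{x\in C:f(w^k,x)\le0\}$.
\item[]{\it Step 3.} Set $C_k=\{x\in\HH:\ip{u^k-z^k}{x-z^k}\le0\}$, and compute $x^{k+1}$ as in Step 3 of Algorithm 1.
\end{itemize}
\end{itemize}

\begin{theorem}\label{T2}
Assume $(A_1')$, $(A_2)$, $(A_3)$, $(A_5)$ and $S\ne\emptyset$. Then Algorithm 2 is well defined, $\{x^k\}$ and $\{u^k\}$ converge strongly to $P_S(x^g)$, and
\[
\sum_{k=0}^\infty(n_k+1)^2\,r_T(u^k)^2\le92^2\kappa R^2 .
\]
In particular, for $n_k=2^k$ the whole sequence satisfies $r_T(u^k)=o(1/N_{k+1})$.
\end{theorem}

\begin{proof}
Taking $w=u=y=u^k$ in \eqref{prox} gives
\begin{equation}\label{desc}
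f(u^k,y^k)\le-\frac1\rho\|u^k-y^k\|^2 .
\end{equation}
As the trial step tends to $0$, the left side of \eqref{arm} tends to $-f(u^k,y^k)$. So the linesearch terminates. The set $\{x\in C:f(w^k,x)\le0\}$ is closed and convex and contains $S$. Hence $S\subset C_k$, and Lemma~\ref{L5} gives the bound on the sum. For $n_k=2^k$ we have $N_{k+1}<2(n_k+1)$, which gives the last assertion.

It remains to show that each weak cluster point $\bar x$ of $\{u^k\}$ lies in $\Sol(C,f)$. Here we follow the reasoning of \cite{DK}. Since $z^k=P_{C_k}(u^k)$ and $x^{k+1}\in C_k$, we have $\|u^k-z^k\|\le3\Delta_k\to0$.

By $(A_1')$ and weak compactness, $f$ is bounded on bounded subsets of $C\times C$. So there is $b$ with $f(u^k,y)\ge-b$ for all $k$ and all $y\in C$ with $\|y-u^k\|\le1$. If $r=\|y^k-u^k\|>1$, convexity and \eqref{desc} give
\[
-b\le f\big(u^k,u^k+(y^k-u^k)/r\big)\le f(u^k,y^k)/r\le-r/\rho .
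\]
Thus $\{y^k\}$ is bounded. Pass to a subsequence along which $u^k\rightharpoonup\bar x$, $y^k\rightharpoonup\bar y$ and $\|u^k-y^k\|^2\to\zeta$.

Suppose that $\zeta>0$. We may assume that $y^k\neq u^k$, $\eta_k\to\bar\eta$ and $w^k\rightharpoonup\bar w$. From $f(w^k,z^k)\le0$ we get $f(\bar w,\bar x)\le0$. From $0\le(1-\eta_k)f(w^k,u^k)+\eta_kf(w^k,y^k)$ and \eqref{arm} we get
\[
f(w^k,u^k)\ge\eta_k\frac\mu\rho\|u^k-y^k\|^2 .
\]
In the limit this forces $\bar\eta=0$. So for large $k$ the step $\eta_k/\eta$ was tried and rejected, and the rejected points converge weakly to $\bar x$. Passing to the limit in the failed test gives $-f(\bar x,\bar y)\le\mu\zeta/\rho$. But \eqref{desc} gives $-f(\bar x,\bar y)\ge\zeta/\rho$, a contradiction.

Hence $\zeta=0$ and $\bar y=\bar x$. By \eqref{prox}, $\rho[f(u^k,y)-f(u^k,y^k)]\ge\ip{u^k-y^k}{y-y^k}$, and in the limit $f(\bar x,y)\ge0$ for all $y\in C$. Lemma~\ref{L5} completes the proof.
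\end{proof}

\section{Optimality of the rates}

In this section a \emph{method} is any deterministic procedure that makes finitely many adaptive calls and then returns a point. A call to $T$ at $x$ returns $Tx$. A call to $f$ at $x$ returns the entire function $f(x,\cdot)$. We use the resisting oracle technique of Nemirovsky and Yudin \cite{NY} with a shift operator, as is done for a single mapping in \cite{PR}. The new element is one extra coordinate that couples the two residuals.

\begin{lemma}\label{L6}
Let $N\ge1$, $R>0$ and $\lambda\in(0,1]$. Consider a method that makes at most $N$ calls to an unknown self-mapping $V$ of $\mathbb R^{3N+1}\times\mathbb R$. There is an affine nonexpansive $V$ with a unique fixed point $(p,0)$, $\|p\|=R$, for which the returned point $(x,s)$ satisfies
\[
\lambda|s|+\|(x,s)-V(x,s)\|\ge R\sqrt{\frac{\lambda}{6N}} .
\]
\end{lemma}

\begin{proof}
Put $\theta=\sqrt{1-1/(2N)}$ and $\phi=\sqrt{\lambda/(2N)}$. For orthonormal $e_1,\dots,e_{2N}\in\mathbb R^{3N+1}$ let
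\[
p=b\sum_{i=1}^{2N}\theta^{i-1}e_i,\qquad p'=b\sum_{i=N+1}^{2N}\theta^{i-1}e_i,\qquad h=\|p'\|,\qquad q=p'/h,
\]
where $b>0$ is chosen so that $\|p\|=R$. The numbers $b$ and $h$ do not depend on the vectors $e_i$. Bernoulli's inequality gives $\theta^{2N}\ge\frac12$, so $h^2=R^2\theta^{2N}/(1+\theta^{2N})\ge R^2/3$. Define
\[
V(x,s)=\Big(be_1+\theta\sum_{i=1}^{2N-1}\ip{x}{e_i}e_{i+1},\ \ (1-\lambda)s+\phi\,(h-\ip{x}{q})\Big).
\]
The first component is a $\theta$-contraction of $x$ with fixed point $p$, and $\ip pq=h$. So $(p,0)$ is the only fixed point of $V$. By convexity of the square,
\[
\big((1-\lambda)s-\phi\ip xq\big)^2\le(1-\lambda)s^2+\frac{\phi^2}{\lambda}\|x\|^2\le s^2+(1-\theta^2)\|x\|^2 .
\]
Hence the linear part of $V$ has norm at most $1$.

We may assume that exactly $N$ calls are made. At the $j$th call $(x^j,s_j)$, choose a unit vector $e_j$ orthogonal to $x^1,\dots,x^j,e_1,\dots,e_{j-1}$, and answer
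\[
\Big(be_1+\theta\sum_{i<j}\ip{x^j}{e_i}e_{i+1},\ \ (1-\lambda)s_j+\phi h\Big).
\]
Once $(x,s)$ has been returned, choose orthonormal $e_{N+1},\dots,e_{2N}$ orthogonal to $x^1,\dots,x^N$, to $x$, and to $e_1,\dots,e_N$. The dimension allows this. Then $\ip{x^j}{e_i}=0$ for $i\ge j$ and $\ip{x^j}{q}=0$, so all the answers are values of $V$. Since $\ip xq=0$, the last coordinate of $(x,s)-V(x,s)$ is $\lambda s-\phi h$. The claim follows because $\phi h\ge R\sqrt{\lambda/(6N)}$.
\end{proof}

Let $\HH=C=\mathbb R^{3N+2}$, $x^g=0$ and $\rho=\frac12$. Denote by $\mathcal F$ the family of problems with $\dist(0,S)=R$ in which $T$ is nonexpansive and
\[
f(x,y)=\tfrac12\ip{x-Gx}{y-x}\quad\text{with $G$ nonexpansive.}
\]
These bifunctions are monotone and continuous. Every problem in $\mathcal F$ satisfies $(A_1')$ and $(A_2)$--$(A_5)$ with $L_1=L_2=\frac12$, $\nu=\frac12$ and $\kappa=1$. Moreover, $\Sol(C,f)=\Fix(G)$ and $r_f(x)=\frac14\|x-Gx\|$.

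\begin{theorem}\label{T3}
Let $N\ge1$ and $0<\varepsilon_T\le\varepsilon_f$. In {\rm(a)} and {\rm(b)}, suppose that a method returns a point with $r_f\le\varepsilon_f$ and $r_T\le\varepsilon_T$ for every problem in $\mathcal F$.
\begin{itemize}
\item[(a)] If it calls $T$ at most $N$ times, then $N\ge R^2/(150\,\varepsilon_f\varepsilon_T)$, even if $f$ is known in advance.
\item[(b)] If it calls $f$ at most $N$ times, then $N\ge R^2/(150\,\varepsilon_f^2)$, even if $T$ is known in advance.
\item[(c)] Let $f=0$. For every method that calls $T$ at most $N$ times, there is a quasi-nonexpansive $T$, with $I-T$ demiclosed at $0$ and $\dist(0,\Fix(T))=R$, for which the returned point has $r_T\ge R/\sqrt{N+1}$.
\end{itemize}
\end{theorem}

\begin{proof}
Write the points of $\HH$ as $(x,s)$ and let $\Pi(x,s)=(x,0)$.

(a) Take $G=\Pi$, and take $T=V$ from Lemma~\ref{L6} with $\lambda=\varepsilon_T/\varepsilon_f$. Then $S=\{(p,0)\}$, so the problem is in $\mathcal F$. The returned point has $|s|=4r_f\le4\varepsilon_f$. Hence $5\varepsilon_T\ge R\sqrt{\lambda/(6N)}$, which is the assertion.

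(b) Take $T=\Pi$, and take $G=V$ with $\lambda=1$. Again $S=\{(p,0)\}$, and a call to $f$ is equivalent to a call to $V$. The returned point has $|s|=r_T\le\varepsilon_f$ and $\|(x,s)-V(x,s)\|=4r_f\le4\varepsilon_f$. Hence $5\varepsilon_f\ge R/\sqrt{6N}$.

(c) This is a variant of the classical construction for nonsmooth minimization \cite{NY}. Put $\varepsilon=R/\sqrt{N+1}$. For orthonormal $e_1,\dots,e_{N+1}\in\HH$ let
\[
\varphi(x)=\max_i\,(\varepsilon-\ip{x}{e_i}),\qquad Tx=x+\max\{\varphi(x),0\}\,e_{i(x)},
\]
where $i(x)$ is the first index attaining the maximum. Then $\Fix(T)=\{x:\ip{x}{e_i}\ge\varepsilon\ \forall i\}$, which is at distance $R$ from $0$. The point $Tx$ is the projection of $x$ onto a half-space containing $\Fix(T)$, so $T$ is quasi-nonexpansive. Also $r_T=\max\{\varphi,0\}$ is continuous, so $I-T$ is demiclosed at $0$.

Let $x^1,\dots,x^N$ be the calls and $x^{N+1}$ the returned point. Choose $e_j$ orthogonal to $x^1,\dots,x^j,e_1,\dots,e_{j-1}$. Then $\ip{x^j}{e_i}=0$ for $i\ge j$. So $i(x^j)\le j$, and $Tx^j$ is determined by $e_1,\dots,e_j$. Finally, $r_T(x^{N+1})\ge\varepsilon-\ip{x^{N+1}}{e_{N+1}}=\varepsilon$.
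\end{proof}

\begin{remark}
Parts (a) and (b) match Corollary~\ref{C1}(b) up to constant factors whenever $\kappa$ and $1/\nu$ are bounded. Suppose that a method guarantees $r_f\le cRN^{-a}$ and $r_T\le cRN^{-b}$ after $N$ calls to $T$, with $a\le b$ and $c$ independent of the dimension. Then (a) gives $N^{a+b}\le150c^2N$ for all $N$, so $a+b\le1$. Thus every pair of exponents in Corollary~\ref{C1}(a) is optimal. Part (c) shows that the two properties of $T$ used in \cite{DK} cannot give an exponent above $\frac12$ for $r_T$.
\end{remark}

\medskip\noindent{\bf Conclusion.}
Both strong convergence theorems of \cite{DK} hold for accelerated algorithms with explicit residual bounds. The fixed point residual of a symmetric generalized hybrid mapping can be reduced at the same order as that of a nonexpansive mapping. In the Lipschitz-type case, the cost of reaching accuracies $\varepsilon_T\le\varepsilon_f\le R$ by a deterministic method is determined up to constants. The rates concern residuals, not the distance to $P_S(x^g)$, and we do not claim that their dependence on $\kappa$ is optimal.

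\begin{thebibliography}{99}\small

\bibitem{AIKT} Aoyama, K., Iemoto, S., Kohsaka, F., Takahashi, W.: Fixed point and ergodic theorems for $\lambda$-hybrid mappings in Hilbert spaces. J. Nonlinear Convex Anal. 11, 335--343 (2010)

\bibitem{BC} Bauschke, H.H., Combettes, P.L.: A weak-to-strong convergence principle for Fej\'er-monotone methods in Hilbert spaces. Math. Oper. Res. 26, 248--264 (2001)

\bibitem{BO} Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Student 63 (1994)

\bibitem{DHF} Deng, L., Hu, R., Fang, Y.: A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces. arXiv:2006.04022 (2020)

\bibitem{DM} D\'iaz Mill\'an, R.: A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence. arXiv:2606.17640 (2026)

\bibitem{DHK} Dinh, B.V., Hai, N.N., Kim, D.S.: Weak convergence theorems for a symmetric generalized hybrid mapping and an equilibrium problem. arXiv:1805.02499 (2018)

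\bibitem{DK} Dinh, B.V., Kim, D.S.: Extragradient algorithms for equilibrium problems and symmetric generalized hybrid mappings. arXiv:1508.03907 (2015)

\bibitem{DTTC} Dinh, B.V., Thanh, T.T.H., Tuyen, B.T., Chen, J.S.: The variants of projection extragradient algorithms for nonmonotone equilibrium problems in Hilbert spaces. Optim. Lett., doi:10.1007/s11590-026-02328-3 (2026)

\bibitem{Hieu} Hieu, D.V.: Strong convergence of a new hybrid algorithm for fixed point problems and equilibrium problems. Math. Model. Anal. 24, 1--19 (2019)

\bibitem{KoT} Kohsaka, F., Takahashi, W.: Fixed point theorems for a class of nonlinear mappings related to maximal monotone operators in Banach spaces. Arch. Math. 91, 166--177 (2008)

\bibitem{Lie} Lieder, F.: On the convergence rate of the Halpern-iteration. Optim. Lett. 15, 405--418 (2021)

\bibitem{MA} Moradlou, F., Alizadeh, S.: Strong convergence theorem by a new iterative method for equilibrium problems and symmetric generalized hybrid mappings (2015), as cited in \cite{DK}

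\bibitem{NT} Nakajo, K., Takahashi, W.: Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups. J. Math. Anal. Appl. 279, 372--379 (2003)

\bibitem{NY} Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)

\bibitem{PR} Park, J., Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. In: Proc. 39th International Conference on Machine Learning (2022)

\bibitem{SS} Sabach, S., Shtern, S.: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. 27, 640--660 (2017)

\bibitem{TWY} Takahashi, W., Wong, N.C., Yao, J.C.: Fixed point theorems for new generalized hybrid mappings in Hilbert spaces and applications. Taiwanese J. Math. 17, 1597--1611 (2013)

\bibitem{TDN} Tran, D.Q., Dung, L.M., Nguyen, V.H.: Extragradient algorithms extended to equilibrium problems. Optimization 57, 749--776 (2008)

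\bibitem{YKSR} Yoon, T., Kim, J., Suh, J.J., Ryu, E.K.: Optimal acceleration for minimax and fixed-point problems is not unique. In: Proc. 41st International Conference on Machine Learning (2024)

\end{thebibliography}

\end{document}
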